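# The Exact Server Step Threshold for Personalized Federated Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized federated learning algorithm pFedMe, each client takes $R$ gradient steps of size $\eta$ on the Moreau envelope, with parameter $\lambda$, of its loss. The server then extrapolates the average by a factor $\beta$. The envelope of any convex loss is $\lambda$-smooth, so one can ask which hyperparameters are safe for all data. For the standard step $\eta=1/\lambda$, we prove that pFedMe converges on every convex problem with a fixed point if and only if
$$0<\beta<\frac{2}{1+\cos^{R+1}\frac{\pi}{R+1}}.$$
For $R\ge2$, this threshold is strictly above the classical bound $1+1/R$ and strictly below the value $2$ that holds for quadratics. For general $\eta$ we give an explicit value beyond which two clients can cycle, and prove it exact when $\eta\lambda R$ is at most $1/3$ or exceeds an absolute constant.

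## 1 Introduction

Federated learning (FL) trains a global model by alternating local computation at the clients with averaging at a server [2]. To serve clients with different data, T. Dinh, Tran and Nguyen [1] proposed pFedMe. It replaces each loss by its Moreau envelope and uses the proximal point as the personalized model. It also lets the server move $\beta$ times as far as plain averaging would.

The experiments in [1] show that increasing $\beta$ or $\lambda$ speeds up training until the method becomes unstable, and the authors recommend scaling $\beta$ inversely with $\eta$. Their convex theory requires $\beta\eta\lambda R<1/18$, while their tuned runs use values between $6$ and $12$. For most algorithms, stability depends on an unknown smoothness constant. In pFedMe that constant is the hyperparameter $\lambda$. This suggests the question: *exactly which choices of $(\lambda,\eta,R,\beta)$ make pFedMe converge, whatever convex losses the clients hold?*

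**The contributions** of this paper are threefold. First, we define an explicit number $\beta_*$ depending only on $\eta\lambda$ and $R$, and construct a period-two orbit for every $\beta\ge\beta_*$. Two clients in $\mathbb R^3$ suffice. For $\beta>\beta_*$, their losses can be smooth, strongly convex and of bounded diversity.

Second, we prove global convergence for every $\beta<\beta_*$ in three settings: $\eta=1/\lambda$ with any $R$, $\eta\lambda R\le1/3$, and $\eta\lambda R$ above an absolute constant. The guarantee is dimension-free, tolerates inexact local solves, and gives a linear rate under strong convexity. For the remaining values of $\eta$ we prove necessity only.

Finally, we draw consequences for tuning. Inverse scaling of $\beta$ with $\eta$ is asymptotically correct for small $\eta\lambda R$. With many local steps the threshold tends to $1$, an effect that quadratic models miss.

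## 2 Related Work

**Server steps in FL.** Separate client and server steps are analysed in [1, 3], with local steps that shrink as $R$ grows. FedExProx [4] treats extrapolation after a single proximal step, which is gradient descent on the averaged envelope. Quadratic clients admit an exact spectral analysis [5]. Khaled et al. [6] allow $\eta L(1+(\beta-1)_+R)\le1/4$ for identically distributed $L$-smooth clients.

**Averaged operators.** Malinovsky et al. [7, Theorem 2.3] apply the composition rule for averaged maps [8] to local methods. With $h=\eta\lambda$, their constant and the Krasnosel'skii–Mann theorem give convergence for
$$\beta<\beta_{\rm av}:=1+\frac{2-h}{hR}.$$
To our knowledge, this is the largest range previously known for arbitrary convex clients. The same range $(0,1+1/R)$ appears for string-averaged projections [10]. The composition rule itself is tight [9], so a different argument is needed to pass it.

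**Products of projections and absolute stability.** The constant $\cos^n(\pi/n)$ is familiar from the secant condition for cyclic feedback systems [11]. Numerical ranges of products of linear projections are studied in [12] and, as Bargmann invariants, in [13–15]. The half-planes that we use for $h=1$ support the set described in [13–15].

Linear stability does not in general exclude nonlinear cycles [20, 22]. We handle nonlinear maps with O'Shea–Zames–Falb multipliers [16, 17] and the homotopy argument of [18]. Such tools were brought to optimization in [19]. The new ingredient is a family of multipliers, one for each local step, that loses nothing at the threshold. Our cycles use convex interpolation [21], as do the heavy-ball cycles of [22].

## 3 The Stability Problem for pFedMe

### 3.1 pFedMe: Problem Formulation

Client $j\in\{1,\dots,N\}$ has a loss $f_j$ on $\mathbb R^d$. Its envelope and personalized model are
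$$F_j(w)=\min_\theta\Big\{f_j(\theta)+\frac\lambda2\|\theta-w\|^2\Big\},\qquad P_j(w)=\operatorname{prox}_{f_j/\lambda}(w),$$
and $\nabla F_j=\lambda(I-P_j)$. Throughout, $i$ is the imaginary unit and
$$h=\eta\lambda\in(0,2),\qquad a=1-h,\qquad b=2-h.$$
A local step is the map $G_j=I-\eta\nabla F_j=aI+hP_j$. When all clients participate, one round of pFedMe is
$$w_{t+1}=(1-\beta)w_t+\beta\Phi(w_t)+e_t,\qquad \Phi=\frac1N\sum_{j=1}^NG_j^R.\tag{1}$$
Here $\beta>0$, and $e_t$ collects the errors of the local solves. We call the iteration *exact* if all $e_t=0$. We take $R\ge2$, since $R=1$ is gradient descent and has threshold $2/h$.

**Assumption 1.** Each $f_j$ is closed, proper and convex, and $\Phi$ has a fixed point.

A fixed point is necessary for convergence, and exists automatically under strong convexity. Because of client drift, it need not minimize $\sum_jF_j$. The fixed points do not depend on $\beta$.

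### 3.2 pFedMe: The Critical Server Step

Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[a,1]$. Define
$$p_*=\min_{z\in\mathbb D}\operatorname{Re}z^R,\qquad \beta_*=\frac2{1-p_*}.$$

Geometrically, a local step can multiply a planar perturbation by any $z\in\mathbb D$. A drifting client meets a new Hessian at each step, so it can apply this factor $R$ times. Averaging with its mirror image leaves $\operatorname{Re}z^R$.

## 4 pFedMe: Convergence Analysis

We begin by evaluating $\beta_*$. All proofs are in Appendix A.

**Lemma 1.**

(a) If $h=1$, then $\beta_*=2/\big(1+\cos^{R+1}\frac\pi{R+1}\big)$.

(b) If $h\le2/(R+1)$, then $\beta_*=2/(1-(1-h)^R)$.

(c) As $hR\to\infty$, $\ \beta_*=1+\big(\frac{\pi^2}4+o(1)\big)\frac{2-h}{hR}$, uniformly in $h$.

**Theorem 1 (Failure from the threshold on).** Let $h\in(0,2)$ and $R\ge2$.

(a) If $\beta\ge\beta_*$, there are two finite convex losses on $\mathbb R^3$ that satisfy Assumption 1 and for which exact pFedMe has an orbit of period two.

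(b) If $\beta>\beta_*$, the losses can be chosen $C^\infty$ and strongly convex, with Lipschitz gradients and $\sup\|\nabla f_1-\nabla f_2\|<\infty$. There are also such losses for which the unique fixed point is linearly unstable.

**Theorem 2 (Convergence below the threshold).** There is an absolute constant $C_0$ with the following property. Suppose that
$$h=1,\qquad\text{or}\qquad hR\le\tfrac13,\qquad\text{or}\qquad hR\ge C_0,$$
and let $\beta<\beta_*$. Then there is $C=C(h,R,\beta)$ such that the following hold under Assumption 1.

(a) For every fixed point $w^\circ$, all errors and all $T$,
$$\sum_{t<T}\|\Phi(w_t)-w_t\|^2\le C\Big(\|w_0-w^\circ\|^2+\sum_{t<T}\|e_t\|^2\Big).$$

(b) The exact iterates converge to a fixed point.

(c) If every $f_j$ is $\mu$-strongly convex, the exact iterates satisfy
$$\|w_t-w^\circ\|^2\le Ce^{-(1-\ell)t/C}\|w_0-w^\circ\|^2,\qquad \ell=\max\Big\{h-1,\,1-\frac{h\mu}{\lambda+\mu}\Big\}^R.$$

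**Corollary 1.** In each setting of Theorem 2, exact pFedMe converges from every initial point, on every problem satisfying Assumption 1, if and only if $\beta<\beta_*$.

**Remark 1.** If each personalized model is computed with mean squared error at most $\delta^2$, as in [1], then $\mathbb E\|e_t\|^2\le(\beta hR\delta)^2$, because $G_j$ is nonexpansive. Part (a) then bounds the average squared residual by $O(1/T+\delta^2)$ in expectation.

**Remark 2.** Every $L$-smooth convex function is a Moreau envelope with $\lambda=L$. The results therefore apply to FedAvg with $h=\eta L$.

Moreover, the convergence proof allows a different proximal map at each local step. Hence the value in Lemma 1(a) is also the exact relaxation threshold for averages of compositions of $R$ convex projections. For sharpness, average the two compositions of projections onto the lines $e^{\pm ir\pi/(R+1)}\mathbb R$, $r=1,\dots,R$, in $\mathbb C$. This average sends $1$ to $p_*$.

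## 5 Discussion

### 5.1 Effect of hyperparameters

**Effects of $\eta$ and $\lambda$.** Only their product matters. For small $hR$ we have $\beta_*\sim2/(\eta\lambda R)$, which confirms the inverse scaling proposed in [1]. For large $hR$, the available extrapolation $\beta_*-1$ is asymptotically $\pi^2/4$ times the classical amount.

**Effects of $R$ and $\beta$.** For quadratic losses and $h\le1$, the linear part of $\Phi$ is symmetric with spectrum in $[a^R,1]$. Thus $\beta=2$ is always safe on strongly convex quadratics.

This fails for general losses. When $h<1$, the largest argument of a point of $\mathbb D$ is $\arcsin(h/b)$, so $\beta_*<2$ exactly when
$$R\arcsin\frac h{2-h}>\frac\pi2.$$
The tuned settings in [1, Table 1] have $\beta=2$, $R=20$ and $h\in\{0.15,0.2,0.3\}$, and all satisfy this inequality. Their success must therefore depend on properties of the data beyond smoothness, strong convexity and finite diversity.

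### 5.2 Comparison of thresholds

The table lists the thresholds for $\eta=1/\lambda$.

| | $R=2$ | $R=3$ | $R=5$ | $R\to\infty$ |
|---|---|---|---|---|
| Averaged-operator bound | $3/2$ | $4/3$ | $6/5$ | $1+1/R$ |
| **Exact, convex losses** | $16/9$ | $8/5$ | $128/91$ | $1+(\pi^2/4+o(1))/R$ |
| Exact, quadratic losses | $2$ | $2$ | $2$ | $2$ |

## 6 Conclusion

For the standard local step, pFedMe converges on all convex problems exactly until a period-two orbit becomes possible. The same holds for other local steps when $\eta\lambda R$ is small or large.

We have not computed $C_0$. For $h\ne1$ and $1/3<hR<C_0$, we know only that the threshold lies in $[\beta_{\rm av},\beta_*]$. The threshold under client sampling also remains open.

## A Proof of the Results

### A.1 Review of useful existing results

**Proposition 1** (Moreau [23]). A map $P$ is the proximal map of a closed proper convex function $g$ if and only if it is a nonexpansive gradient of a convex function. In that case, $\theta=P(x)$ if and only if $x-\theta\in\partial g(\theta)$, and $2P-I$ is nonexpansive.

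Consequently, $P(y+\cdot)-P(y)$ and $\kappa P$ are proximal maps for $\kappa\in[0,1]$. Writing $P=\frac12(I+(2P-I))$ gives
$$\operatorname{Lip}(aI+h\kappa P)\le\max\{-a,\ a+h\kappa\}.\tag{2}$$
If $f_j$ is $\mu$-strongly convex, then $P_j$ is $\frac\lambda{\lambda+\mu}$-Lipschitz, so (2) applies to $G_j$ with $\kappa=\frac\lambda{\lambda+\mu}$.

### A.2 Proof of Theorem 1

Since $\beta\ge\beta_*$, we can choose $z\in\mathbb D$ with $\operatorname{Re}z^R=1-2/\beta$. Write $(1-z)/h=(1+\omega)/2$, where $|\omega|\le1$. For $0\le r<R$, define a real-linear map on $\mathbb C$ by
$$H_rx=\tfrac12\big(x+\omega e^{2ir\arg z}\,\bar x\big).$$
It is symmetric with eigenvalues $(1\pm|\omega|)/2$, and $(I-hH_r)z^r=z^{r+1}$.

On $\mathbb R^3=\mathbb C\times\mathbb R$, with $K$ large, put
$$\varphi_r(x,s)=\tfrac12\langle x,H_rx\rangle+\tfrac14(s-K)^2,\qquad s_r=K\big(1-(1-h/2)^r\big).$$
We will construct $f_1$ so that
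$$\nabla F_1=\lambda\nabla\varphi_r\quad\text{at the points }(cz^r,s_r),\quad c\in\{0,\pm1\},\ 0\le r<R.\tag{3}$$
Then $G_1(cz^r,s_r)=(cz^{r+1},s_{r+1})$. With $f_2(x,s)=f_1(\bar x,-s)$, we get $\Phi(c,0)=(c\operatorname{Re}z^R,0)$. So the origin is fixed, and (1) exchanges $(1,0)$ and $(-1,0)$.

**(a)** List the points in (3) as $y_k$. Let $v_k$ and $g_k$ be the value and gradient of the corresponding $\varphi_r$, and let $\theta_k=y_k-g_k$. Define
$$f_1(\theta)=\lambda\max_k\big\{v_k-\tfrac12\|g_k\|^2+\langle g_k,\theta-\theta_k\rangle\big\}.$$
The $k$-th piece is active at $\theta_k$ if, for all $l$,
$$v_k-v_l-\langle g_l,y_k-y_l\rangle-\tfrac12\|g_k-g_l\|^2\ge0.$$
For points with the same $r$, this holds because $\varphi_r$ is convex and $1$-smooth. For $r\ne r'$, the last coordinate contributes $(s_r-s_{r'})^2/8$, and the other terms do not depend on $K$. So for large $K$ we have $P_1(y_k)=\theta_k$, which is (3).

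**(b)** Now $z$ can be chosen in the interior of $\mathbb D$, so $|\omega|<1$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $\chi(w)=\chi_0(\epsilon\log\|w\|)$, with $\chi(0)=1$, and
$$\varphi(x,s)=\tfrac14|x|^2+\tfrac14(s-K)^2+\sum_{r<R}\tfrac12\big\langle x,(H_r-\tfrac12I)x\big\rangle\,\chi(x,s-s_r).$$
The Hessian of each term of the sum has norm at most $|\omega|/2+O(\epsilon)$. Choose $\epsilon$ small, and then $K$ so large that these terms have disjoint supports. Then $c_0I\preceq\nabla^2\varphi\preceq(1-c_0)I$ for some $c_0>0$, and $\varphi=\varphi_r$ on the unit ball around $(0,s_r)$.

The function $f_1=\lambda(\varphi^*-\frac12\|\cdot\|^2)^*$ is therefore $C^\infty$ and strongly convex, with Lipschitz gradient. Its envelope is $\lambda\varphi$, so (3) holds for all $c\in[-1,1]$.

At $\theta=w-\nabla\varphi(w)$ we have $\nabla f_1(\theta)-\lambda\theta=\lambda(2\nabla\varphi(w)-w)$, which is bounded. The same holds for $f_2$, so $\nabla f_1-\nabla f_2$ is bounded.

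If we instead choose $\operatorname{Re}z^R<1-2/\beta$, one round multiplies $(c,0)$, $c\in[-1,1]$, by a constant less than $-1$. The fixed point is then linearly unstable. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

We first reduce convergence to a quadratic inequality at each frequency. We then verify that inequality in each setting, and finally return to the iterates.

#### A.3.1 Additional notations

For a square-summable sequence, let $\hat x(u)=\sum_{t\in\mathbb Z}(-1)^tx_te^{itu}$, with $u\in[-\pi,\pi]$. Thus $u=0$ corresponds to period two, and $u=\pm\pi$ to constant sequences. Put
$$p_\beta(u)=1-\frac{1+e^{-iu}}\beta,\qquad \xi=\tan\frac u2,\qquad\text{so that}\qquad p_{\beta_*}(u)=\frac{p_*+i\xi}{1+i\xi}.$$

A function $M$ is *admissible* if
$$M(u)=\sum_{k\ne0}m_k\big(1-(-1)^ke^{iku}\big),\qquad m_k\ge0,\quad\sum_km_k<\infty.$$
For complex numbers $M,x,y$, define
$$q_M(x,y)=\operatorname{Re}\big[M\,\overline{(y-x)}\,(y-ax)\big].$$
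For vectors, sum over the coordinates. Note that $z\in\mathbb D$ if and only if $q_1(1,z)\le0$. Given functions $M_1,\dots,M_R$, set
$$Q_u(x_0,\dots,x_R)=\sum_{r=1}^Rq_{M_r(u)}(x_{r-1},x_r).$$

A *certificate* is a family of admissible $M_r$, with $M_r(0)>0$ and $|M_r(u)|=O(\cos\frac u2)$, such that for all $u$ and all $x\in\mathbb C^{R+1}$:

- **(C1)** $Q_u(x)\ge0$ if $x_0=0$.
- **(C2)** $Q_u(x)\ge\Gamma(u)$ if $x_0=1$ and $x_R=p_{\beta_*}(u)$, where $\Gamma$ is continuous on $[-\pi,\pi]$ and positive for $0<|u|<\pi$.

#### A.3.2 Supporting lemmas

The first lemma is the classical multiplier inequality [16, 17].

**Lemma 2 (One local step).** Let $P$ be a proximal map with $P(0)=0$. Let $(x_t)$ be square-summable and $y_t=ax_t+hP(x_t)$. Then $\int_{-\pi}^\pi q_{M(u)}(\hat x,\hat y)\,du\le0$ for every admissible $M$.

*Proof.* Write $P=\operatorname{prox}_g$ with $g\ge g(0)=0$, and let $\theta_t=P(x_t)$. Since $0\le g(\theta_t)\le\langle x_t-\theta_t,\theta_t\rangle$, the values $g(\theta_t)$ are summable. Convexity gives
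$$\sum_t\langle x_t-\theta_t,\theta_t-\theta_{t-k}\rangle\ge\sum_t\big(g(\theta_t)-g(\theta_{t-k})\big)=0.$$
Multiply by $m_k$, sum over $k$ and apply Parseval's identity. The claim follows because $y-x=-h(x-\theta)$ and $y-ax=h\theta$. ∎

**Lemma 3 (Admissible multipliers).** The following functions are admissible.

(a) $M_{B,\gamma}(u)=\cos^4(u/2)\,(B+i\gamma\xi+\xi^2)$, if $0\le\gamma\le\min\{2B,1-B\}$.

(b) $\cos(u/2)\,g(u)$, if $g\in C^2[-\pi,\pi]$, $g(-u)=\overline{g(u)}$, and $|g-1|,|g'|,|g''|\le1/30$.

(c) $\cos^{2-2/n}(u/2)\,\sec^m(u/n)\,e^{iu/n}$, for integers $n\ge4$ and $0\le m\le2n-4$.

*Proof.* Part (a) follows from the identity
$$M_{B,\gamma}=\sum_\pm\frac{2B\pm\gamma}8(1+e^{\pm iu})+\sum_\pm\frac{1-B\mp\gamma}{16}(1-e^{\pm2iu}).$$

In (b) and (c), the function $M$ is continuous and vanishes at $\pm\pi$. It suffices to show that the real numbers
$$I_k=\frac{(-1)^k}{2\pi}\int_{-\pi}^\pi M(u)e^{iku}\,du$$
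are nonpositive for $k\ne0$. Indeed, with $m_k=-I_{-k}$, Fejér's theorem at $u=\pi$ then gives $\sum m_k=I_0<\infty$.

(b) Two integrations by parts give
$$2\pi k^2I_k=\int_{-\pi}^\pi M''(u)\big(1-(-1)^ke^{iku}\big)\,du.$$
For $g=1$ this equals $-k^2/(k^2-\frac14)<-1$. A general $g$ changes it by at most $4\pi\cdot\frac94\cdot\frac1{30}<1$.

(c) *The case $k=\pm1$.* We have $I_{\pm1}=-\frac1\pi\int_0^\pi|M(u)|\cos(\alpha u)\,du$ with $\alpha=1\pm1/n$. Let $W(u)=\cos^{2/n}(u/2)$. The function $We^{iu/n}=((1+e^{iu})/2)^{2/n}$ has Fourier coefficient zero at frequency $-1$ and positive at frequency $1$. Hence $\int_0^\pi W\cos(\alpha u)\,du\ge0$ for both values of $\alpha$.

On $(0,\pi)$, since $n\ge4$,
$$\Big(\log\frac{|M|}W\Big)'\le\Big(1-\frac2n\Big)\Big(2\tan\frac un-\tan\frac u2\Big)\le0.$$
Also, $\cos(\alpha u)$ changes sign exactly once there, from positive to negative, at a point $u_0$. Therefore
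$$\int_0^\pi|M|\cos(\alpha u)\,du\ge\frac{|M(u_0)|}{W(u_0)}\int_0^\pi W\cos(\alpha u)\,du\ge0.$$

*The case $|k|\ge2$.* With principal powers, $M$ is analytic in the strip $|\operatorname{Re}u|<\pi$ and continuous on its closure, and $M(-\bar u)=\overline{M(u)}$. For $y>0$,
$$|M(x+iy)|=O\big(e^{(1-(m+2)/n)y}\big),\qquad|M(x-iy)|=O\big(e^{(1-m/n)y}\big).$$
Put $\phi=\pi/n$ and $\psi(y)=\arctan(\tan\phi\,\tanh(y/n))$, which increases from $0$ to $\phi$. Then
$$\arg M(\pi+iy)=-\pi+2\phi+m\psi,\qquad\arg M(\pi-iy)=\pi-m\psi.$$
Move the contour to the edges of the strip, upward for $I_k$ and downward for $I_{-k}$. For $k\ge1$ this gives
$$I_k=-\frac1\pi\int_0^\infty|M(\pi+iy)|\sin(2\phi+m\psi)\,e^{-ky}\,dy,$$
$$I_{-k}=-\frac1\pi\int_0^\infty|M(\pi-iy)|\sin(m\psi)\,e^{-ky}\,dy.$$
The second formula requires $(m,k)\ne(0,1)$. For $m=0$ it shows directly that $I_{-k}=0$ when $k\ge2$.

In every other case, the angle under the sine is nondecreasing and lies in $[0,2\pi)$. If the sine never becomes negative, the coefficient is nonpositive. Otherwise it changes sign once, at some $y_0$, and $I_{\pm k}\le e^{-(k-1)y_0}I_{\pm1}\le0$. ∎

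**Lemma 4 (A chain of local steps).** Let $\rho>0$, $\sigma\in\mathbb R$ and $\phi\in[0,\pi/R)$ satisfy
$$(\rho+a/\rho)\cos\sigma=b\cos\phi.\tag{4}$$
Put
$$E(\sigma)=\cos\sigma+i\frac bh\sin\sigma,\qquad D=(\rho-a/\rho)\cos\sigma,\qquad S=\frac{b\sin\phi}{\sin R\phi},$$
with $S=b/R$ if $\phi=0$. For $x\in\mathbb C^{R+1}$ let $v_r=\rho^{-r}e^{ir\sigma}x_r$. Then
$$\sum_{r=1}^R\rho^{1-2r}q_{E(\sigma)}(x_{r-1},x_r)\ge\frac S2\Big[\cos R\phi\,(|v_0|^2+|v_R|^2)-2\operatorname{Re}\bar v_0v_R\Big]+\frac D2\big(|v_R|^2-|v_0|^2\big).\tag{5}$$
If in addition
$$D=-S\cos R\phi,\tag{6}$$
the right side of (5) equals
$$S\rho^{-R}\big[\rho^R\cos R\phi\,|x_0|^2-\operatorname{Re}(e^{iR\sigma}\bar x_0x_R)\big].\tag{7}$$
If (4) and (6) hold with $\sigma=0$, then $p_*=\rho^R\cos R\phi$.

*Proof.* Expanding gives $q_{E(\sigma)}(x,y)=\cos\sigma\,(|y|^2+a|x|^2)-b\operatorname{Re}(e^{i\sigma}\bar xy)$. So the $r$-th summand in (5) equals
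$$\frac b2\Big[\cos\phi\,(|v_{r-1}|^2+|v_r|^2)-2\operatorname{Re}\bar v_{r-1}v_r\Big]+\frac D2\big(|v_r|^2-|v_{r-1}|^2\big).\tag{8}$$
The last terms telescope. In the variables $v_1,\dots,v_{R-1}$, the sum of the brackets has eigenvalues $2\cos\phi-2\cos(k\pi/R)>0$, $1\le k<R$. Its minimizer is
$$v_r=\frac{v_0\sin(R-r)\phi+v_R\sin r\phi}{\sin R\phi},$$
or linear interpolation if $\phi=0$. Substitution gives (5), and (7) is immediate.

For the last claim, take $x_r=z^r$ with $z\in\mathbb D$. The left side of (5) is nonpositive, so (7) gives $\operatorname{Re}z^R\ge\rho^R\cos R\phi$. Equality holds at $z=\rho e^{i\phi}$, which lies in $\mathbb D$ by (4). ∎

We will twice use multipliers $M_r=A\rho^{1-2r}E(\sigma)$, where $A\ge0$ and $\rho,\sigma,\phi$ depend on $u$ and satisfy (4) and (6). By (7), they satisfy (C1), and the inequality in (C2) holds with $\Gamma=AS\rho^{-R}\Delta$, where
$$\Delta(u)=\rho^R\cos R\phi-\frac{1+p_*}2\cos R\sigma+\frac{1-p_*}2\cos(u-R\sigma).\tag{9}$$

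#### A.3.3 Certificates and the proof of Lemma 1

**Case 1: $h=1$.** Here $a=0$ and $b=1$. Put
$$n=R+1,\qquad\phi=\pi/n,\qquad\sigma=u/n,\qquad\rho=\cos\phi/\cos\sigma.$$
Then $S=1$ and $D=\cos\phi=-\cos R\phi$, so (4) and (6) hold. At $u=0$ we obtain $p_*=-c$ with $c=\cos^n\phi$. This proves Lemma 1(a).

*Suppose $R\ge3$.* Take $A=\cos^{2-2/n}(u/2)\sec^{2R-1}\sigma$. Then $M_r$ is a positive multiple of the function in Lemma 3(c) with $m=2(R-r)$. Formula (9) becomes
$$\Delta=(1-c)\sin\frac{(R+1)\sigma}2\,\sin\frac{(R-1)\sigma}2-c\,(\sec^R\sigma-\cos\sigma).$$
After division by $\sigma^2$, the product of sines is strictly decreasing on $(0,\phi]$. The function $(\sec^R\sigma-\cos\sigma)/\sigma^2$ is nondecreasing, since its Taylor coefficients are nonnegative. Finally, $\Delta$ is even and vanishes at $\sigma=\phi$. Hence $\Delta>0$ for $0<|u|<\pi$, and we have a certificate.

*Suppose $R=2$,* so that $p_*=-1/8$. Take $M_1=M_{1/4,1/2}$ and $M_2=M_{1,0}$. The minimum of $Q_u/\cos^4(u/2)$ over $x_1$ is
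$$(1+\xi^2)|x_2|^2-\frac{\big|(\frac14+\xi^2-\frac i2\xi)x_0+(1+\xi^2)x_2\big|^2}{1+4\xi^2}.$$
This is nonnegative when $x_0=0$. At $x_0=1$ and $x_2=p_{\beta_*}(u)$ it equals
$$\frac1{64}+\xi^2-\frac{|\frac18+2\xi^2+\frac58i\xi|^2}{1+4\xi^2}=\frac{11\xi^2}{64(1+4\xi^2)}.$$
So (C1) and (C2) hold.

**Case 2: $hR\le1/3$.** First apply (5) with $\rho=a$, $\sigma=\phi=0$ and $x_r=z^r$, where $z\in\mathbb D$. With $v_R=(z/a)^R$, it reads
$$0\ge\Big(\frac b{2R}-\frac h2\Big)|v_R-1|^2-h(\operatorname{Re}v_R-1).$$
Whenever $h\le2/(R+1)$, the first term is nonnegative, so $p_*=a^R$. This proves Lemma 1(b).

Take $M_r=M_{B_r,\gamma_r}$ with $B_r=a^{2(R-r)}$ and $\gamma_r=1-B_r$. Since $a^{R-1}\ge e^{-1/3}>1/\sqrt2$, we have
$$B_r\ge\tfrac12,\qquad0<\gamma_1\le\tfrac12,\qquad1-a^{R-1}\le\tfrac35\gamma_1\le\tfrac3{10}.$$
In particular, Lemma 3(a) applies.

In this case only, use $\langle g,y\rangle=\frac1R\sum_r\operatorname{Re}\bar g_ry_r$ and the corresponding norm on $\mathbb C^R$. Let $g_r=(x_{r-1}-x_r)/h$ and $(Kg)_r=h\sum_{l<r}g_l$. Then $Q_u=h^2R\cos^4(u/2)\,J$, where
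$$J=\frac1R\sum_r\operatorname{Re}\big[\mu_r\bar g_r\big(g_r+(Kg)_r-x_0\big)\big],\qquad\mu_r=(1-i\xi)(B_r+i\xi).$$
We have $\operatorname{Re}\mu_r\ge\frac12(1+\xi^2)$, $|\mu_r|\le1+\xi^2$ and $\|K\|\le\frac13$. This gives (C1).

For (C2), rescale so that $x_0=1+i\xi$ and $x_R=a^R+i\xi$. Write $g=g^\circ+v$ with $g^\circ_r=a^{r-1}$. Then $\sum_rv_r=0$. Put
$$y=g+Kg-1=v+Kv,\qquad s=\|v\|.$$
Since $v$ has sum zero, $\|Kv\|\le s/6$, and so $\|Kv\|\le\|y\|/5$. Using $\sum_r\operatorname{Im}g_r=0$, we expand $J=J_0+\xi J_1+\xi^2J_2$, where
$$J_0=\langle Bg,y\rangle,\qquad J_1=\big\langle\gamma,\operatorname{Im}\big((1-\bar g)y-Kv\big)\big\rangle,\qquad J_2=\langle\gamma,g\rangle+\langle g,y\rangle,$$
and products of vectors are taken entrywise.

Apply identity (8), with $\rho=a$ and $\sigma=\phi=0$, to the sequence $x_r-i\xi$. Its boundary terms cancel, which gives the first of the bounds
$$J_0=\frac b{2a}\langle By,y\rangle\ge\frac12\|y\|^2,\qquad|J_1|\le\gamma_1\Big(\frac3{10}+s+\frac15\Big)\|y\|.$$
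Minimizing over $\|y\|$ and using $\gamma_1\le\frac12$, we get $J_0+\xi J_1\ge-\frac14\gamma_1\xi^2(\frac12+s)^2$.

Next, $\langle g,Kg\rangle=\frac h{2R}|\sum_rg_r|^2-\frac h2\|g\|^2$, and $\sum_rg_r$ is fixed. Hence $\langle g,y\rangle=\frac b2(\|g\|^2-\|g^\circ\|^2)$, and
$$J_2=\langle\gamma,g^\circ\rangle+\langle\gamma+bg^\circ,v\rangle+\tfrac b2s^2.$$
We bound these three terms in turn.

- The sequence $\gamma$ is concave and decreases to $0$, so its mean is at least $\gamma_1/2$. The sequence $g^\circ$ decreases and has mean at least $5/6$. Chebyshev's sum inequality gives $\langle\gamma,g^\circ\rangle\ge\frac5{12}\gamma_1$.
- The entries of $\gamma+bg^\circ$ lie in an interval of length at most $\frac{11}5\gamma_1$. Since $v$ has sum zero, the second term is at least $-\frac{11}{10}\gamma_1s$.
- Since $h\le1/6$, we have $\frac b2\ge\frac{11}{12}\ge\frac{11}6\gamma_1$.

Altogether,
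$$J\ge\gamma_1\xi^2\Big(\frac{17}{48}-\frac{27}{20}s+\frac{19}{12}s^2\Big)\ge\frac{\gamma_1\xi^2}{16},$$
which proves (C2).

**Case 3: $hR$ large.** Put $\tau=1/R$ and $\varepsilon=b/(hR)$. Both are at most $2/(hR)$. Substitute
$$\sigma=\tau\theta,\qquad\phi=\tau\Theta,\qquad\rho=e^{-y},\qquad y=\varepsilon\tau l.$$
Equations (4) and (6) become
$$\frac{\cosh y\cos\tau\theta-\cos\tau\Theta}{\tau^2}-\frac{\sinh y}{\varepsilon\tau}\cos\tau\theta=0,$$
$$\Big(\cosh y-\frac\varepsilon\tau\sinh y\Big)\cos\tau\theta\,\sin\Theta+\varepsilon\,\frac{\sin\tau\Theta}\tau\cos\Theta=0.$$
Both left sides are entire in $(l,\Theta,\theta,\tau,\varepsilon)$ and even in $\theta$. At $\tau=\varepsilon=0$ they reduce to $(\Theta^2-\theta^2)/2-l$ and $\sin\Theta$. These vanish at $\Theta=\pi$, $l=(\pi^2-\theta^2)/2$, where the Jacobian in $(l,\Theta)$ is invertible.

By the implicit function theorem and compactness, there is an analytic solution $(l,\Theta)$, even in $\theta$, for $|\theta|\le4$ and all small $(\tau,\varepsilon)$. The second equation shows that $\Theta=\pi$ whenever $\varepsilon=0$, and that $\Theta=\pi-\varepsilon(\pi+o(1))$. Thus $0<R\phi<\pi$ for small $\varepsilon>0$. At $\theta=0$, Lemma 4 gives
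$$p_*=e^{-\varepsilon l}\cos\Theta=-1+\varepsilon\big(\pi^2/2+o(1)\big).$$
This proves Lemma 1(c).

As a function of $\theta$, $l$ has a simple zero $\theta_1$ near $\pi$, analytic in $(\tau,\varepsilon)$. The first equation gives $\Theta=\theta_1$ there, so $\theta_1=\pi$ when $\varepsilon=0$. Set $\theta=\theta_1u/\pi$ and $A=\cos(u/2)$. The factor
$$\rho^{1-2r}E(\sigma)=e^{\varepsilon l(2r-1)/R}\Big(\cos\tau\theta+i\varepsilon\frac{\sin\tau\theta}\tau\Big)$$
tends to $1$ in $C^2[-\pi,\pi]$ as $(\tau,\varepsilon)\to0$, uniformly in $r$. So each $M_r$ is admissible by Lemma 3(b).

The function $\Delta$ in (9) is analytic in $(u,\tau,\varepsilon)$ and even in $u$. It vanishes when $u=0$, when $u=\pm\pi$, and when $\varepsilon=0$. Hence $\Delta/(\varepsilon u^2(\pi^2-u^2))$ is analytic. Differentiating (9) in $\varepsilon$ shows that at $\tau=\varepsilon=0$ this quotient equals
$$\frac{\pi^2\sin^2(u/2)-u^2}{2u^2(\pi^2-u^2)}.$$
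This is positive on $[-\pi,\pi]$, including its limits at $0$ and $\pm\pi$. By compactness the quotient stays positive for small $(\tau,\varepsilon)$. We therefore have a certificate whenever $hR\ge C_0$, for an absolute constant $C_0$.

#### A.3.4 Completing the proof of Theorem 2

Fix $\beta<\beta_*$ and a certificate. Below, $c$ and $C$ denote positive constants depending only on $(h,R,\beta)$.

**Step 1: a strict inequality at each frequency.** We claim that there are admissible multipliers and numbers $\Lambda(u)$, with $|\Lambda(u)|\le C\cos\frac u2$, such that for all $x\in\mathbb C^{R+1}$,
$$Q_u(x)\ge c\cos^2\tfrac u2\,|x_0|^2+\operatorname{Re}\big[\Lambda(u)\,\bar x_0\,(x_R-p_\beta(u)x_0)\big].\tag{10}$$

For the certificate, let $V_u(y)=\inf\{Q_u(x):x_0=1,\ x_R=y\}$. By (C1) this function is convex. By (C2) it is finite at one point, and hence everywhere. Put
$$\psi_u(s)=V_u\big(1+s(p_{\beta_*}(u)-1)\big).$$
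The constant vector gives $\psi_u(0)\le0$, and (C2) gives $\psi_u(1)\ge\Gamma(u)\ge0$. By convexity,
$$V_u(p_\beta(u))=\psi_u(\beta_*/\beta)\ge\Gamma(u).$$

We need a better bound near $u=0$. Let $z=b/2$ be the centre of $\mathbb D$. By the minimum principle, $p_*<z^R<1$, so $z^R=1+s_0(p_*-1)$ with $s_0\in(0,1)$. Also $Q_0(1,z,\dots,z^R)<0$. By continuity, $\psi_u(s_0)\le-c$ for small $|u|$. Since $\psi_u(1)\ge0$, convexity bounds $\psi_u(\beta_*/\beta)$ below by a positive constant there. Thus $V_u(p_\beta(u))$ is bounded away from zero on every compact subset of $(-\pi,\pi)$.

To treat the endpoints, consider a second family, $M'_r=\cos(u/2)E(\sigma)$ with $\sigma=\epsilon u$. Fix $\epsilon>0$ so small that Lemma 3(b) applies and $R\epsilon<1/2$. Use (5) with $\rho=1$ and $\phi=|\sigma|$. Since $S\cos R\phi+D>0$, the resulting form $Q'_u$ satisfies (C1). For $x_0=1$ and $x_R=1+\zeta$, the right side of (5) equals
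$$\tfrac12(S\cos R\phi+D)|\zeta|^2+h\cos\sigma\operatorname{Re}\zeta+b\sin\sigma\operatorname{Im}\zeta.$$
At $x_R=p_\beta(u)$, this gives
$$Q'_u(x)\ge\frac2\beta\cos^2\frac u2\,\Big(b\sin\sigma\sin\frac u2-h\cos\sigma\cos\frac u2\Big).$$
The last factor is bounded, and it is bounded below by a positive constant near $u=\pm\pi$.

Now add a sufficiently small multiple of $M'_r$ to $M_r$. The new form satisfies (C1), and its value function obeys $V_u(p_\beta(u))\ge c\cos^2\frac u2$ for all $u$. A subgradient of $V_u$ at $p_\beta(u)$ gives (10) for $x_0=1$. Homogeneity and (C1) extend it to all $x_0$.

If $\Lambda\ne0$, testing (10) at $(1,0,\dots,0,p_\beta+\bar\Lambda/|\Lambda|)$ gives $|\Lambda|\le C\max_r|M_r(u)|\le C\cos\frac u2$. This proves the claim.

**Step 2: the estimate for stable systems.** Measure the iterates from $w^\circ$, and define the centred proximal maps
$$P_{j,r}(x)=P_j(G_j^{r-1}w^\circ+x)-P_j(G_j^{r-1}w^\circ).$$
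For $\kappa\in[0,1]$ let
$$\Phi_\kappa=\frac1N\sum_j(aI+h\kappa P_{j,R})\circ\dots\circ(aI+h\kappa P_{j,1}).$$
Then $\Phi_1$ is the centred version of $\Phi$. Call $\kappa$ *stable* if the exact iteration (1), with $\Phi_\kappa$ in place of $\Phi$, is globally exponentially stable at $0$.

Let $\kappa$ be stable, and let only finitely many errors be nonzero. Set $w_t=0$ for $t<0$, $e_{-1}=w_0$, and $e_t=0$ for $t<-1$. Then (1) holds on all of $\mathbb Z$. The sequence $w$ and the local iterates $x_{j,r}$, with $x_{j,0}=w$, are square-summable. Transforming (1) gives
$$\frac1N\sum_j\hat x_{j,R}=p_\beta\hat w-\hat e/\beta.$$
Apply (10) to each coordinate of each client. Then sum over coordinates, average over clients and integrate. By Lemma 2,
$$c\int\cos^2\tfrac u2\,\|\hat w\|^2\,du\le\frac C\beta\int\cos\tfrac u2\,\|\hat w\|\,\|\hat e\|\,du.$$
The transform of $w_{t+1}-w_t$ has norm $2\cos\frac u2\,\|\hat w\|$. So Cauchy–Schwarz and Parseval give
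$$\sum_{t\ge0}\|w_{t+1}-w_t\|^2\le C\Big(\|w_0\|^2+\sum_{t\ge0}\|e_t\|^2\Big),\tag{11}$$
with $C$ independent of $\kappa$.

**Step 3: removing the stability assumption.** If $\Phi_\kappa$ is $\ell$-Lipschitz with $\ell\le1$, the exact iterates satisfy
$$\|w_{t+1}\|^2\le\|w_t\|^2-2\beta(1-\ell)\|w_t\|^2+\|w_{t+1}-w_t\|^2.\tag{12}$$
Whenever (11) holds, summing (12) yields
$$\sup_t\|w_t\|^2\le C\|w_0\|^2,\qquad(1-\ell)\sum_t\|w_t\|^2\le C\|w_0\|^2.\tag{13}$$

The value $\kappa=0$ is stable, because $\Phi_0=a^RI$ and $0<\beta(1-a^R)<\beta_*(1-p_*)=2$.

Fix $\bar\kappa<1$. By (2), a single $\ell<1$ works for all $\kappa\le\bar\kappa$. By (13), there is then a $T$ such that, for every stable $\kappa\le\bar\kappa$ and every $w_0$, some $1\le t\le T$ has $\|w_t\|\le\frac12\|w_0\|$.

One round is $(1+2\beta)$-Lipschitz, and $\|\Phi_\kappa(x)-\Phi_{\kappa'}(x)\|\le hR|\kappa-\kappa'|\|x\|$. So the same statement holds for $\kappa'$ with $\frac34$ in place of $\frac12$, provided $|\kappa-\kappa'|$ is below a positive bound independent of $\kappa$ and $w_0$. Restarting shows that $\kappa'$ is stable. Finitely many such moves cover $[0,\bar\kappa]$, so every $\kappa<1$ is stable.

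Finally, fix a horizon, set all later errors to zero, and let $\kappa\to1$. This proves (11) for pFedMe itself, with both sums cut off at any common horizon.

**Step 4: conclusions.** Part (a) follows from (11) and the identity $\beta(\Phi(w_t)-w_t)=w_{t+1}-w_t-e_t$.

For (b), use (12) with $\ell=1$, centred at an arbitrary fixed point. Its last term is summable, so the distance from $w_t$ to each fixed point converges. The sequence is therefore bounded. By (a), each cluster point is a fixed point, so the whole sequence converges.

For (c), inequality (2) shows that $\Phi$ is $\ell$-Lipschitz with the stated $\ell$. Applying (13) from each starting time gives
$$T\|w_T\|^2\le C\sum_{t<T}\|w_t\|^2\le\frac{C^2}{1-\ell}\|w_0\|^2.$$
Thus the squared distance halves every $O(1/(1-\ell))$ rounds, and (13) controls the rounds in between. ∎
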